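# Inspection Games with Imperfect Detection: Asymptotically Optimal Approximation under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum inspection game of Bahamondes and Dahan, whose payoff is the expected number of undetected attacks. Suppose that all detection probabilities are at most $p<1$ and that each component can be monitored from at most $d$ locations. Their polynomial-time algorithm approximates an equilibrium within a factor $(1-p)^{-d}$, plus an additive error. Let $t=-\ln(1-p)/p$ and $\kappa=\exp(t-1)/t$. We give a deterministic polynomial-time algorithm with factor at most $\kappa^d$ and no additive error. For $p=1/2$, this replaces $2^d$ by about $1.0615^d$. For fixed rational $p$ and $d\to\infty$, we then obtain the factor $(1+o(1))\kappa^{d-1}/t$ with a randomized algorithm that runs in polynomial time for each fixed $d$. It rounds a semidefinite relaxation through a lognormal perturbation of the miss probabilities. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this factor is optimal up to the $1+o(1)$ term, even against a single attack.

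*Subject classifications:* Games: noncooperative; Analysis of algorithms: computational complexity; Programming: linear, semidefinite.

## 1. Introduction

### 1.1. Motivation

The operator of a pipeline or power network can rarely watch all of it at once, and its sensors sometimes miss events within their range. Against an adversary, the operator must randomize and must decide when a component is worth covering twice. Bahamondes and Dahan [5] model this problem as a zero-sum game. Their polynomial-time method runs the multiplicative weights update (MWU) algorithm against greedy best responses. If all detection probabilities are at most $p<1$ and each component can be monitored from at most $d$ locations, it approximates an equilibrium within a factor $(1-p)^{-d}$, plus an additive error [5, Theorem 3 and Corollary 1].

This factor already equals $1024$ when $p=1/2$ and $d=10$. It comes from a curvature bound that applies to general supermodular functions. This leaves the following question: *What is the smallest factor within which an equilibrium of the inspection game can be approximated in polynomial time?*

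### 1.2. Contributions

Under the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we answer this question for every fixed rational $p\in(0,1)$ as $d\to\infty$. The smallest factor is

$$
(1+o(1))\,\frac{\kappa^{d-1}}{t},\qquad\text{where}\quad t=\frac{-\ln(1-p)}{p},\quad \kappa=\frac{\exp(t-1)}{t}
$$

(Corollary 1). This identifies both the exponential rate and the leading constant. The algorithms need no complexity assumption.

First, we compute both players' strategies by solving and rounding a compact linear program (Theorem 1). The algorithm is deterministic, is polynomial also when $p$ and $d$ are part of the input, and has no additive error. Its factor $\gamma_d$ is at most $\kappa^d$. For every $p\in(0,1)$ and $d\ge2$, it is strictly smaller than the worst-case factor of [5]. This remains true if the greedy oracle of [5] is replaced by the optimal curvature-based algorithm of Sviridenko et al. [21] (Proposition 1).

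Second, for fixed $p$ and large $d$, we gain a further factor of almost $\exp(t-1)$ by semidefinite programming (Theorem 2). This algorithm is randomized and is polynomial for each fixed $d$. Its main step multiplies the miss probabilities by correlated lognormal variables.

Third, under the UGC, we prove an explicit hardness factor $\beta_d$ for every $d\ge3$, even for a single attack (Theorem 3). It matches Theorem 2 as $d\to\infty$.

**Table 1.** Worst-case factors, rounded. The first two omit arbitrarily small error terms.

| $p$ | $d$ | [5] | [5] with the oracle of [21] | $\gamma_d$ (Theorem 1) | $\beta_d$ (Theorem 3) |
|---|---|---|---|---|---|
| 0.1 | 50 | 194 | 64.9 | 1.072 | 1.037 |
| 0.5 | 10 | 1024 | 189 | 1.808 | 1.398 |
| 0.9 | 10 | $10^{10}$ | $3.7\cdot10^{8}$ | 480.9 | 125.8 |

## 2. Literature Review

Dahan et al. [10] study the game with perfect detection. Bahamondes and Dahan [5] treat imperfect detection by adapting the MWU approach of Krause et al. [15]. The defender's best response minimizes a nonincreasing supermodular function, a problem studied by Il'ev [12]. For curvature $c$, Sviridenko et al. [21] come arbitrarily close to the factor $1+c/(\mathrm e(1-c))$ and show that it is optimal in the value oracle model. In our setting $c$ can equal $1-(1-p)^{d-1}$. The best earlier worst-case factor that we know of is therefore

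$$
1+\big((1-p)^{1-d}-1\big)/\mathrm e. \tag{1}
$$

Barman et al. [7] obtain tight guarantees for concave coverage, which includes maximizing the number of *detected* attacks when all detection probabilities are equal. Such guarantees do not give a multiplicative bound on the number of undetected attacks. Our linear program nevertheless follows their piecewise-linear relaxation, extended to unequal probabilities and to the game. It is rounded by the pipage and dependent rounding techniques of Ageev and Sviridenko [1] and Srinivasan [20]. The exponential relaxation in Lemma 4 is standard in weapon-target assignment [2], and $\kappa$ is Specht's ratio [19] evaluated at $1/(1-p)$.

Our second algorithm uses the conditioning technique of Barak et al. [6] and Raghavendra and Tan [18]. Small Gaussian biases were used to improve on independent rounding by Charikar and Wirth [9], and Austrin and Håstad [3] relate such improvements to pairwise independence. We add the lognormal form of the bias and an analysis that recovers the exact leading constant.

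The hardness proof adapts the reduction of Austrin and Mossel [4] and relies on results of Mossel [16] and Khot and Regev [14]. Its test distribution is of a type familiar from discrete moment problems [8]. A proof of Khot's conjecture [13] has been announced by OpenAI [17]. We keep the UGC as an explicit hypothesis.

**Outline.** Section 3 describes the game, and Section 4 collects preliminary results. Section 5 presents the algorithms, Section 6 the lower bound, and Section 7 some open questions. All proofs are in the appendix.

## 3. Model Description

There is a set $\mathcal V$ of $n$ locations and a set $\mathcal E$ of $m$ components. Component $e$ can be monitored from the locations in $N_e\subseteq\mathcal V$. A detector at $v$ detects an attack within its range with rational probability $p_v>0$, independently of other detectors. The defender selects a set in $\mathcal D=\{S\subseteq\mathcal V:|S|\le r_{\rm D}\}$, and the attacker targets at most $r_{\rm A}$ components. The budgets $r_{\rm D}\le n$ and $r_{\rm A}\le m$ are positive integers. An attack on $e$ is undetected with probability

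$$
u(S,e)=\prod_{v\in S\cap N_e}(1-p_v).
$$

Let $\Delta_{\rm D}$ be the set of distributions on $\mathcal D$. Algorithms output these as explicit lists. By [5, Lemmas 1 and 2], mixed attack strategies can be represented by their marginals, which form the polytope $\Theta_{\rm A}=\{\rho\in[0,1]^{\mathcal E}:\sum_e\rho_e\le r_{\rm A}\}$. The defender minimizes and the attacker maximizes

$$
U(\sigma,\rho)=\sum_{e}\rho_e\,U(\sigma,e),\qquad U(\sigma,e)=\sum_S\sigma_S\,u(S,e).
$$

We write $U^*$ for the value of the game. A profile $(\hat\sigma,\hat\rho)\in\Delta_{\rm D}\times\Theta_{\rm A}$ is an *$\alpha$-equilibrium* if

$$
\max_{\rho\in\Theta_{\rm A}}U(\hat\sigma,\rho)\le\alpha\min_{\sigma\in\Delta_{\rm D}}U(\sigma,\hat\rho). \tag{2}
$$

Both $U^*$ and $U(\hat\sigma,\hat\rho)$ lie between the minimum and the maximum in (2). Hence (2) implies all the guarantees of [5, Theorem 3], with factor $\alpha$ and no additive error.

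For rational $p\in(0,1)$, let $\mathcal G(p,d)$ be the class of games with $p_v\le p$ for all $v$ and $|N_e|\le d$ for all $e$.

## 4. Preliminaries

We use the following inequality, established in the proof of [5, Theorem 3].

**Lemma 1** (Bahamondes and Dahan [5]). *Suppose that an oracle returns, for each $\rho\in\Theta_{\rm A}$, a set $\hat S\in\mathcal D$ with $U(\hat S,\rho)\le\alpha\min_{S\in\mathcal D}U(S,\rho)$. After $\lceil4r_{\rm A}^2\max\{\ln(m/r_{\rm A}),1\}/\varepsilon^2\rceil$ oracle calls, the MWU algorithm returns $(\hat\sigma,\hat\rho)$ with $\max_\rho U(\hat\sigma,\rho)\le\alpha\min_\sigma U(\sigma,\hat\rho)+\varepsilon$.*

Our algorithms first compute a fractional positioning in $\Theta_{\rm D}=\{x\in[0,1]^{\mathcal V}:\sum_vx_v\le r_{\rm D}\}$. Let

$$
F_e(x)=\prod_{v\in N_e}(1-p_vx_v).
$$

The next lemma is a deterministic form of dependent rounding.

**Lemma 2.** *Given a rational $x\in\Theta_{\rm D}$, one can compute in polynomial time a strategy $\sigma\in\Delta_{\rm D}$, supported on at most $m+1$ sets, such that $U(\sigma,e)\le F_e(x)$ for every $e\in\mathcal E$.*

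Throughout, we put

$$
q=1-p,\quad w=-\ln q,\quad t=\frac wp,\quad \xi=\frac1p-\frac1w,\quad\kappa=\frac{\exp(t-1)}t,
$$

and $w_v=-\ln(1-p_v)$. Our three factors are

$$
\alpha_d=\frac{\kappa^{d-1}}t=\kappa^d\exp(1-t),\qquad
\gamma_d=\max_{0\le j\le d}\frac{(1-pj/d)^d}{q^j},\qquad
\beta_d=\max_{1\le j\le d-2}\frac{(1-py_j)^d}{(1-\theta_j)q^j+\theta_jq^d},
$$

where $j$ is an integer, $y_j=j/(d-1)$, and $\theta_j=y_j/(d-j)$.

**Proposition 1.** *For every $p\in(0,1)$:*

1. *$\xi\in(0,1)$, $1<\kappa<1/q$, and $\gamma_d\le\kappa^d$.*
2. *If $d\ge2$, then $\gamma_d\le1+\frac{\sqrt d}{4(d-1)}(q^{1-d}-1)$, which is strictly smaller than (1).*
3. *As $d\to\infty$ with $p$ fixed, $\gamma_d=(1-O(1/d))\kappa^d$ and $\beta_d\ge(1-O(1/d))\alpha_d$.*

## 5. Approximate Solution Methods

### 5.1. Linear Programming with Dependent Rounding

A detector with probability $p_v$ behaves like a detector with probability $p$ that is switched on with probability $p_v/p$. This suggests the definitions

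$$
s_e(x)=\sum_{v\in N_e}\frac{p_v}{p}x_v,\qquad \varphi(s)=\max_{0\le j\le d-1}q^j\big(1-p(s-j)\big).
$$

On $[0,d]$, the function $\varphi$ is the piecewise-linear interpolation of the convex sequence $(q^j)$.

**Lemma 3.** *For every $e\in\mathcal E$, $S\subseteq\mathcal V$, and $x\in[0,1]^{\mathcal V}$, we have $\varphi(s_e(\mathbf 1_S))\le u(S,e)$ and $F_e(x)\le\gamma_d\,\varphi(s_e(x))$.*

We dualize the attacker's problem as in [5, Proposition 1] and obtain

$$
\begin{aligned}
\min\quad&r_{\rm A}\lambda_0+\textstyle\sum_e\lambda_e\\
\text{subject to}\quad&\lambda_0+\lambda_e\ge z_e&&\forall e\in\mathcal E,\\
&z_e\ge q^j\big(1-p(s_e(x)-j)\big)&&\forall e\in\mathcal E,\ 0\le j\le d-1,\\
&x\in\Theta_{\rm D},\quad\lambda\ge0.
\end{aligned}\tag{LP}
$$

**Theorem 1.** *Consider a game in $\mathcal G(p,d)$. Let $\hat\sigma$ be obtained by applying Lemma 2 to an optimal solution of (LP). Let $\hat\rho$ be a vector of optimal dual variables for its first set of constraints. Then $(\hat\sigma,\hat\rho)$ is a $\gamma_d$-equilibrium. It can be computed deterministically in time polynomial in $d$ and in the encoding lengths of the game and of $p$.*

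### 5.2. Semidefinite Programming with Lognormal Perturbation

To improve on Theorem 1, we also use the correlations between detectors. A *local solution* consists of:

- a point $x\in\Theta_{\rm D}$;
- a positive semidefinite matrix $K\in\mathbb R^{\mathcal V\times\mathcal V}$ with $K_{vv}=x_v(1-x_v)$;
- for each $e$, a distribution $\mu_e$ on $\{0,1\}^{N_e}$ whose mean and covariance matrix are the restrictions of $x$ and $K$ to $N_e$.

With $X\sim\mu_e$, we define

$$
z_e=\mathbb E\,F_e(X),\quad f_e=\exp\Big(-\sum_{v\in N_e}w_vx_v\Big),\quad M_e=\sum_{v\in N_e}w_v(1-x_v),\quad W_e=\operatorname{Var}\Big(\sum_{v\in N_e}w_vX_v\Big).
$$

A two-moment refinement of Jensen's inequality shows that a local solution pays for its variance.

**Lemma 4.** *Every local solution satisfies $F_e(x)\le\kappa^df_e\le\kappa^dz_e$. If $M_e>0$, then $z_e\ge f_e\exp\big(W_e(M_e-1)/M_e^2\big)$.*

The first inequality is nearly tight only if most locations in $N_e$ have $x_v$ close to $\xi$ and $p_v$ close to $p$. We perturb only those locations.

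Fix a rational $\delta$ with $0<\delta<\min\{\xi,1-\xi\}/2$. Choose rationals $\xi^-<\xi<\xi^+$ in $[\xi-\delta,\xi+\delta]$, and a rational $p^-<p$ with $-\ln(1-p^-)\ge(1-\delta)w$. The set of *critical* locations is

$$
B=\{v\in\mathcal V:\ \xi^-\le x_v\le\xi^+,\ p_v\ge p^-\}.
$$

Note that $|B|\le2r_{\rm D}/\xi$. A local solution is *decorrelated* if $\sum_{u,v\in B}|K_{uv}|\le r_{\rm D}^2/d^2$. Set

$$
\bar M=dw(1-\xi+2\delta),\qquad\eta=\frac{2(1-\delta)}{(1+\delta)\bar M}.
$$

Algorithm 1 also uses positive constants $a$ and $b$, specified in (6), that do not depend on $d$.

> **Algorithm 1: Lognormal Perturbation**
>
> 1. Sample a centered Gaussian vector $(\zeta_v)_{v\in B}$ with covariances $C_{uv}=\eta\,w_uw_vK_{uv}$.
> 2. For $v\in B$, set $G_v=\exp(\zeta_v-C_{vv}/2)$ and $\hat G_v=\min\{\max\{G_v,\exp(-a)\},\exp(b)\}$.
> 3. Define $y$ by $1-p_vy_v=(1-p_vx_v)\hat G_v$ for $v\in B$, and $y_v=x_v$ otherwise.
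> 4. If $\sum_vy_v\le(1+\delta/d)r_{\rm D}$, return $x'=y/(1+\delta/d)$. Otherwise, return $x'=x$.

For intuition, suppose that $N_e$ consists of $d$ critical locations, and ignore the clipping and the budget. The perturbation then multiplies $F_e(x)$ in expectation by exactly

$$
\exp\Big(\frac\eta2W_e\Big)\cdot\exp\Big(-\frac\eta2\sum_{v\in N_e}w_v^2x_v(1-x_v)\Big).
$$

We chose $\eta$ so that Lemma 4 pays for the first factor. The second is close to $\exp(-w\xi)=\exp(1-t)$, which is the desired gain. The next proposition makes this precise.

**Proposition 2.** *For every $p$ and $\varepsilon>0$, there are $\delta$ and $d_0$ with the following property. If $d\ge d_0$, then Algorithm 1, applied to any decorrelated local solution of a game in $\mathcal G(p,d)$, returns $x'\in\Theta_{\rm D}$ such that $\mathbb E\,F_e(x')\le(1+\varepsilon)\alpha_dz_e$ for every $e\in\mathcal E$.*

It remains to find decorrelated local solutions. Let $d\ge2$ and $R=d^5$. For a partial assignment $A$ of binary values to $|A|$ locations, let $\chi_A$ be its indicator function on $\{0,1\}^{\mathcal V}$. Given $\rho\in\Theta_{\rm A}$, we optimize over linear functionals $L$ on the functions of degree at most $R+d$ on this cube:

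$$
\begin{aligned}
\min\quad&\textstyle\sum_e\rho_e\,L[F_e(X)]\\
\text{subject to}\quad&L[1]=1,\quad L[\chi_A]\ge0&&\forall\,|A|\le R+d,\\
&L\big[\chi_A\,(r_{\rm D}-\textstyle\sum_vX_v)\big]\ge0&&\forall\,|A|\le R,\\
&L[\chi_A\,g^2]\ge0&&\forall\,|A|\le R,\ g\text{ affine}.
\end{aligned}\tag{SDP}
$$

If $|A|\le R$ and $L[\chi_A]>0$, put $L_A[\,\cdot\,]=L[\chi_A\,\cdot\,]/L[\chi_A]$. The constraints ensure that $L_A$ defines a local solution. Its data are $x_v^A=L_A[X_v]$, $K^A_{uv}=L_A[X_uX_v]-x^A_ux^A_v$, and $\mu^A_e(A')=L_A[\chi_{A'}]$ for assignments $A'$ to $N_e$. In particular, $z_e^A=L_A[F_e(X)]$.

> **Algorithm 2: Approximate Best Response to $\rho$**
>
> 1. If $r_{\rm D}\le R$, return a best response found by enumeration. Otherwise, solve (SDP) and set $A=\emptyset$.
> 2. While $|A|<R$ and the local solution of $L_A$ is not decorrelated, choose $u$ in its critical set $B$ that maximizes $\sum_{v\in B}|K^A_{uv}|$. Extend $A$ by $X_u=1$ with probability $x_u^A$, and by $X_u=0$ otherwise.
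> 3. If the final local solution is decorrelated, obtain $x'$ from Algorithm 1. Otherwise, set $x'=x^\emptyset$.
> 4. Apply Lemma 2 to $x'$, and return the set in the support that minimizes $U(\cdot,\rho)$.

We use repeated runs of Algorithm 2 as the oracle in Lemma 1.

**Theorem 2.** *For every rational $p\in(0,1)$ and every $\varepsilon>0$, there is $d_0$ with the following property. For each fixed $d\ge d_0$, a randomized polynomial-time algorithm computes a $(1+\varepsilon)\kappa^{d-1}/t$-equilibrium of any game in $\mathcal G(p,d)$, with probability at least $2/3$.*

## 6. Hardness of Approximation

The lower bound uses games in which the defender can protect every component well if a hidden labeling exists. Otherwise, no positioning does substantially better than independent placement against a uniformly random attack.

**Theorem 3.** *Assume the UGC. Fix a rational $p\in(0,1)$, an integer $d\ge3$, and $\alpha$ with $1\le\alpha<\beta_d$. On $\mathcal G(p,d)$, it is NP-hard to compute a number in $[U^*,\alpha U^*]$, and hence to compute an $\alpha$-equilibrium. This holds even if $r_{\rm A}=1$ and $p_v=p$ for all $v$.*

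Let $\alpha^*(p,d)$ be the infimum of all $\alpha$ for which some randomized polynomial-time algorithm computes $\alpha$-equilibria on $\mathcal G(p,d)$ with probability at least $2/3$. Theorems 2 and 3, together with Proposition 1, give the threshold.

**Corollary 1.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every fixed rational $p\in(0,1)$,*

$$
\alpha^*(p,d)=(1+o(1))\,\frac{\kappa^{d-1}}t\qquad\text{as }d\to\infty.
$$

Under the same assumptions, the guarantee of Theorem 1 therefore exceeds the optimal one by a factor that tends to the constant $\exp(t-1)$.

## 7. Conclusion

We reduced the worst-case approximation factor of the inspection game from $(1-p)^{-d}$ to at most $\kappa^d$ and removed the additive error. For fixed $p$ and large fixed $d$, we reached $(1+o(1))\kappa^{d-1}/t$, which is optimal under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. These comparisons concern the worst case over $\mathcal G(p,d)$. A curvature bound can still be smaller on a particular instance.

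Theorem 2 serves to locate the threshold and is not a practical method, since its relaxation has size $n^{O(d^5)}$. It remains open whether the same factor can be reached in time polynomial in $d$, and what the exact threshold is for small $d$. We have not tested (LP) computationally, and a comparison on the networks of [5] would be useful.

# Appendix: Proofs of Statements

## Proof of Lemma 2

Let $Q$ be a common denominator of the entries of $x$. Let $\mathcal X_k$ be the set of points in $\Theta_{\rm D}\cap(\frac1Q\mathbb Z)^{\mathcal V}$ with at most $k$ fractional coordinates. Call a list $\mathcal P$ of points *good* if the following system is feasible:

$$
\sigma\ge0,\qquad\sum_{y\in\mathcal P}\sigma_y=1,\qquad\sum_{y\in\mathcal P}\sigma_yF_e(y)\le F_e(x)\quad\forall e\in\mathcal E. \tag{3}
$$

The list $\{x\}\subseteq\mathcal X_n$ is good. Given a good list in $\mathcal X_k$, with $k\ge1$, we replace each nonintegral point $y$ as follows.

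- If $y$ has exactly one fractional coordinate, round it up. The budget still holds because $r_{\rm D}$ is an integer, and no $F_e$ increases.
- Otherwise, choose two fractional coordinates $u,v$. Replace $y$ by the endpoints of the segment $\{y+s(\mathbf 1_u-\mathbf 1_v):s\in\mathbb R\}\cap[0,1]^{\mathcal V}$. Along this segment, each $F_e$ is a polynomial in $s$ of degree at most two with a nonpositive quadratic coefficient. Thus the convex combination of the endpoints that represents $y$ does not increase any $F_e$.

The result is a good list in $\mathcal X_{k-1}$ of at most twice the size. We compute a basic feasible solution of (3) and retain its support, which has at most $m+1$ points.

After $n$ rounds all points are integral, and (3) gives the required strategy. All points have denominator $Q$, so each of these linear programs has polynomial encoding length. ∎

## Proof of Proposition 1

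For $(s,y)\in[0,w]\times[0,1]$ and $Y\sim\mathrm{Bernoulli}(y)$, let

$$
H(s,y)=\ln\mathbb E\exp(-s(Y-y))=\ln\big(1-y+y\exp(-s)\big)+sy.
$$

This function vanishes if $y\in\{0,1\}$. For other $y$, it is the cumulant generating function of a centered nonconstant variable, so it is strictly increasing in $s$.

The function $h(y)=H(w,y)=\ln(1-py)+wy$ is strictly concave and vanishes at $0$ and $1$. Its derivative vanishes when $1-py=1/t$, that is, at $y=\xi$. Hence $\xi\in(0,1)$. Since $w\xi=t-1$,

$$
H\text{ has the unique maximizer }(w,\xi),\quad\text{and}\quad H(w,\xi)=\ln\kappa>0. \tag{4}
$$

Part 1 follows from $\kappa=(1-p\xi)q^{-\xi}<1/q$ and $\gamma_d=\max_j\exp(d\,h(j/d))$.

For Part 2, the terms $j=0$ and $j=d$ in $\gamma_d$ equal $1$. For any other $j$, the term equals $\mathbb E\,q^{N-j}$, where $N\sim\mathrm{Bin}(d,j/d)$. Since $(j-N)_+\le d-1$, convexity gives

$$
q^{N-j}\le q^{-(j-N)_+}\le1+(q^{1-d}-1)\frac{(j-N)_+}{d-1}.
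$$

Moreover, $\mathbb E(j-N)_+=\frac12\mathbb E|N-j|\le\frac12\sqrt{\operatorname{Var}N}\le\sqrt d/4$. Finally, $\sqrt d/(4(d-1))\le\sqrt2/4<1/\mathrm e$.

For Part 3, note that $h(y)=\ln\kappa-O((y-\xi)^2)$. Taking $j/d$ nearest to $\xi$ gives the estimate for $\gamma_d$. For $\beta_d$, take $y_j$ nearest to $\xi$, so that $1\le j\le d-2$ when $d$ is large. The denominator in $\beta_d$ is at most $q^j$. Therefore

$$
\beta_d\ge(1-py_j)\exp\big((d-1)h(y_j)\big)=(1-O(1/d))\,\kappa^{d-1}/t.\qquad∎
$$

## Proof of Lemma 3

Let $N$ be a sum of independent Bernoulli variables with means $p_v/p$, one for each $v\in S\cap N_e$. By Jensen's inequality,

$$
u(S,e)=\mathbb E\,q^N=\mathbb E\,\varphi(N)\ge\varphi(s_e(\mathbf 1_S)).
$$

For the second claim, pad the product $F_e(x)$ to $d$ factors with ones. The inequality of arithmetic and geometric means gives $F_e(x)\le(1-ps_e(x)/d)^d$. The function $s\mapsto(1-ps/d)^d$ is convex on $[0,d]$ and is at most $\gamma_d\varphi$ at the integers. Since $\varphi$ is affine between consecutive integers, the bound holds on the whole interval. ∎

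## Proof of Theorem 1

Let $(x,z,\lambda)$ be an optimal solution of (LP), with value $Z$. By Lemmas 2 and 3, every $\rho\in\Theta_{\rm A}$ satisfies

$$
U(\hat\sigma,\rho)\le\gamma_d\sum_e\rho_ez_e\le\gamma_d\sum_e\rho_e(\lambda_0+\lambda_e)\le\gamma_dZ.
$$

By strong duality, $\hat\rho\ge0$, and $Z$ is the minimum of

$$
\lambda_0\Big(r_{\rm A}-\sum_e\hat\rho_e\Big)+\sum_e\lambda_e(1-\hat\rho_e)+\sum_e\hat\rho_ez_e
$$

subject to the remaining constraints of (LP). This minimum is finite, which forces $\hat\rho\in\Theta_{\rm A}$.

For $S\in\mathcal D$, Lemma 3 shows that $x=\mathbf 1_S$, $z_e=u(S,e)$, and $\lambda=0$ satisfy those remaining constraints. Hence $Z\le U(S,\hat\rho)$, which proves (2). The running time follows from Lemma 2 and the polynomial size of (LP). ∎

## Proof of Lemma 4

By the definition of $H$,

$$
F_e(x)=f_e\exp\Big(\sum_{v\in N_e}H(w_v,x_v)\Big), \tag{5}
$$

so (4) gives $F_e(x)\le\kappa^df_e$.

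Let $Z=\sum_{v\in N_e}w_v(1-X_v)\ge0$. It has mean $M=M_e$ and variance $W=W_e$. Since $F_e(X)=f_e\exp(Z-M)$, Jensen's inequality gives $z_e\ge f_e$.

Now suppose that $M>0$, and put $r=\mathbb E[Z^2]/M=M+W/M$. The function $g(s)=(\exp(s)-1)/s=\int_0^1\exp(s\tau)\,d\tau$ is convex. Jensen's inequality for the probability measure with density $Z/M$ yields

$$
\mathbb E\exp(Z)=1+\mathbb E[Zg(Z)]\ge1+Mg(r)\ge\frac Mr\exp(r),
$$

where the last step uses $M\le r$. Since $M/r=(1+W/M^2)^{-1}\ge\exp(-W/M^2)$, we obtain $z_e\ge f_e\exp(W/M-W/M^2)$. ∎

## Lemmas for Proposition 2

In this section and the next, the constants in $O(\delta)$ depend only on $p$. Terms $o(1)$ tend to zero as $d\to\infty$ with $p$ and $\delta$ fixed, uniformly over games, local solutions, and components.

The conditions defining $B$ describe a neighborhood of $(w,\xi)$ in $[0,w]\times[0,1]$. By (4) and compactness, there is a constant $\psi\in(0,\ln\kappa]$, depending only on $p$ and the chosen thresholds, such that $H(w_v,x_v)\le\ln\kappa-\psi$ for all $v\notin B$. We set

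$$
c=\frac w{2(1-\xi)},\quad a=\ln\Big(1+\frac{\delta p}2\Big),\quad\nu=\min\Big\{\delta,\frac{\delta\psi}c\Big\},\quad b=\min\Big\{a,\frac{a^2}{16c},\frac{\nu\psi}2\Big\}. \tag{6}
$$

Since $|K_{uv}|\le1/4$, we have

$$
|C_{uv}|\le\eta w^2/4\le c/d. \tag{7}
$$

The first lemma shows that the perturbation almost preserves the budget.

**Lemma 5.** *Algorithm 1 always produces $y\in[0,1]^{\mathcal V}$ and $x'\in\Theta_{\rm D}$. If the local solution is decorrelated, then $\mathbb P\big(\sum_vy_v>(1+\delta/(2d))r_{\rm D}\big)=o(1)$.*

*Proof of Lemma 5.* For $v\in B$, concavity gives $p_v\ge1-\exp(-(1-\delta)w)\ge(1-\delta)p\ge p/2$. Thus

$$
y_v-x_v=\ell_v(1-\hat G_v),\qquad\text{where }\ell_v=(1-p_vx_v)/p_v\le2/p.
$$

It follows that $|y_v-x_v|\le(2/p)(\exp(a)-1)=\delta$. Hence $y_v\in[\xi-2\delta,\xi+2\delta]\subseteq[0,1]$, and Step 4 ensures $x'\in\Theta_{\rm D}$.

Since $\hat G_v\ge\min\{G_v,\exp(b)\}$,

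$$
\sum_v(y_v-x_v)\le\sum_{v\in B}\ell_v(1-G_v)+\sum_{v\in B}\ell_vG_v\mathbf 1\{\zeta_v>b\}.
$$

The first sum on the right has mean zero. For $d\ge c$, decorrelation and (7) bound its variance by

$$
\sum_{u,v\in B}\ell_u\ell_v\big(\exp(C_{uv})-1\big)\le\frac8{p^2}\sum_{u,v\in B}|C_{uv}|\le\frac{32c\,r_{\rm D}^2}{p^2d^3}.
$$

By the Cauchy–Schwarz inequality and the Gaussian tail bound, the second sum has expectation at most

$$
\frac{2r_{\rm D}}\xi\cdot\frac2p\cdot\exp\Big(\frac c{2d}-\frac{b^2d}{4c}\Big).
$$

Consequently, $\mathbb E\big(\sum_v(y_v-x_v)\big)_+=o(1)\,r_{\rm D}/d$. Markov's inequality completes the proof. ∎

The second lemma controls the effect of clipping. This is where we need $b$ to be small compared with $a^2$. Define

$$
\Pi_e=\mathbb E\prod_{v\in N_e\cap B}\hat G_v,\qquad W'_e=\sum_{u,v\in N_e\cap B}w_uw_vK_{uv},\qquad D_e=\sum_{v\in N_e\cap B}w_v^2x_v(1-x_v).
$$

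**Lemma 6.** *We have $\Pi_e\le\exp(bd)$ and $\Pi_e\le\exp\big(\frac\eta2(W'_e-D_e)\big)+o(1)$.*

*Proof of Lemma 6.* The product is always at most $\exp(bd)$.

If $G_v\ge\exp(-a)$ for all $v\in N_e\cap B$, then $\hat G_v\le G_v$ for all these $v$. For $d\ge c/a$, this condition can fail only if $\zeta_v<-a/2$ for one of them. By (7), that event has probability at most $d\exp(-a^2d/(8c))$. Therefore

$$
\Pi_e\le\mathbb E\prod_{v\in N_e\cap B}G_v+d\exp\Big(bd-\frac{a^2d}{8c}\Big).
$$

The Gaussian moment generating function shows that the first term equals $\exp(\frac\eta2(W'_e-D_e))$. The second is $o(1)$ by (6). ∎

## Proof of Proposition 2

Fix $e$ and let $k=d-|N_e\cap B|$. Each noncritical location in $N_e$ contributes at most $\ln\kappa-\psi$ to the sum in (5). So does each of the $d-|N_e|$ missing terms, since $\psi\le\ln\kappa$. Thus

$$
F_e(x)\le\kappa^d\exp(-\psi k)f_e. \tag{8}
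$$

Dividing $y$ by $1+\delta/d$ increases each factor $1-p_vy_v\ge q$ by at most $\delta/d$. It therefore multiplies $F_e(y)$ by at most $\exp(\delta/q)$. Since $\mathbb E\,F_e(y)=F_e(x)\Pi_e$, Lemma 5 gives

$$
\mathbb E\,F_e(x')\le F_e(x)\big(\exp(\delta/q)\,\Pi_e+o(1)\big). \tag{9}
$$

We distinguish two cases.

**Case 1: $k>\nu d$.** We use (8), (9), $f_e\le z_e$, and the first bound of Lemma 6. Since $b\le\nu\psi/2$,

$$
\mathbb E\,F_e(x')\le\kappa^dz_e\exp(-\psi\nu d)\big(\exp(\delta/q+bd)+o(1)\big)=o(1)\,\kappa^dz_e.
$$

**Case 2: $k\le\nu d$.** At least $(1-\delta)d$ locations in $N_e$ are critical, and at most $\delta d$ are not. Hence

$$
(1-\delta)^2dw(1-\xi-\delta)\le M_e\le\bar M.
$$

For large $d$ we have $M_e\ge1/\delta$, and so $(M_e-1)/M_e^2\ge(1-\delta)/\bar M$.

The sum $\sum_{v\in N_e\setminus B}w_vX_v$ lies in $[0,kw]$, so its variance is at most $k^2w^2/4$. Applying $(r-s)^2\le(1+\delta)r^2+(2/\delta)s^2$ to the centered sums gives

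$$
W'_e\le(1+\delta)W_e+\frac{k^2w^2}{2\delta}.
$$

By the definition of $\eta$, (7), and $k\le\nu d$,

$$
\frac\eta2W'_e\le\frac{1-\delta}{\bar M}W_e+\frac{ck^2}{\delta d}\le\frac{M_e-1}{M_e^2}W_e+\psi k. \tag{10}
$$

The diagonal terms satisfy

$$
\frac\eta2D_e\ge\frac{(1-\delta)^4\,w\,(\xi-\delta)(1-\xi-\delta)}{(1+\delta)(1-\xi+2\delta)}=w\xi-O(\delta)=t-1-O(\delta). \tag{11}
$$

Combining (8), (10), (11), and Lemma 4, we obtain

$$
F_e(x)\exp\Big(\frac\eta2(W'_e-D_e)\Big)\le\kappa^d\exp\big(1-t+O(\delta)\big)z_e.
$$

The $o(1)$ terms in (9) and Lemma 6 are multiplied by $F_e(x)\le\kappa^dz_e$.

In both cases, $\mathbb E\,F_e(x')\le(1+O(\delta)+o(1))\alpha_dz_e$. We conclude by choosing first $\delta$ small and then $d_0$ large. ∎

## Proof of Theorem 2

It suffices to obtain the factor $(1+O(\varepsilon))\alpha_d$ for $\varepsilon<1/2$. Take $\delta$ from Proposition 2. Fix a nonzero $\rho\in\Theta_{\rm A}$, and let

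$$
\mathrm{OPT}=\min_{S\in\mathcal D}U(S,\rho)\ge q^d\sum_e\rho_e.
$$

Enumeration takes polynomial time if $r_{\rm D}\le R$, so assume $r_{\rm D}>R$.

**Solving the relaxation.** Evaluation at $\mathbf 1_S$ is feasible for (SDP) for each $S\in\mathcal D$. The optimal value is therefore at most $\mathrm{OPT}$. The variables $L[\prod_{v\in I}X_v]$ lie in $[0,1]$, and there are $n^{O(R+d)}$ of them. In the last family of constraints, it suffices to consider functions $g$ of the unassigned coordinates.

With this convention, independent Bernoulli variables with mean $1/(2n)$ satisfy all scalar and matrix inequalities strictly, with margin $n^{-O(R+d)}$. For the budget constraints, this uses $R+1/2<r_{\rm D}$. The ellipsoid method [11] thus finds, in polynomial time, a feasible rational $L$ with value at most $(1+\varepsilon)\mathrm{OPT}$.

**Conditioning.** Consider one iteration of Step 2, and omit the superscript $A$. The chosen location has $0<x_u<1$, so it is unassigned. The iteration preserves the expectation of every $z_e$ and every $x_v$. It changes $x_v$ by $K_{uv}/x_u$ with probability $x_u$, and by $-K_{uv}/(1-x_u)$ otherwise. The potential $\sum_vx_v^2\in[0,r_{\rm D}]$ therefore increases in expectation by

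$$
\sum_v\frac{K_{uv}^2}{x_u(1-x_u)}\ge\frac4{|B|}\Big(\sum_{v\in B}|K_{uv}|\Big)^2\ge\frac{4r_{\rm D}^4}{d^4|B|^3}\ge\frac{\xi^3r_{\rm D}}{2d^4}.
$$

The expected number of iterations is thus at most $2d^4/\xi^3$. The final local solution can fail to be decorrelated only after $R=d^5$ iterations, which has probability at most $2/(\xi^3d)$.

**Rounding.** The final assignment $A$ satisfies $\mathbb E\,z_e^A=z_e^\emptyset$. We apply Proposition 2 when its local solution is decorrelated, and Lemma 4 to $x^\emptyset$ otherwise. For large $d$,

$$
\mathbb E\,F_e(x')\le(1+\varepsilon)\alpha_dz_e^\emptyset+\frac2{\xi^3d}\kappa^dz_e^\emptyset\le(1+2\varepsilon)\alpha_dz_e^\emptyset.
$$

By Lemma 2, the returned set $\hat S$ satisfies $\mathbb E\,U(\hat S,\rho)\le(1+O(\varepsilon))\alpha_d\mathrm{OPT}$.

**Finite precision.** The vector $y$ in Algorithm 1 is a bounded Lipschitz function of $\zeta$. In polynomial time, we can therefore sample a rational approximation in $[0,1]^{\mathcal V}$ with any inverse-polynomial error and failure probability. We apply the budget test to this approximation, so the output is always feasible. Lemma 5 leaves half of the tolerance $\delta r_{\rm D}/d$ for the error. All values of $F_e$ and $z_e$ are at least the constant $q^d$, so the approximation costs at most a factor $1+\varepsilon$. Rounding $\rho$ to relative precision $\varepsilon$ costs a factor $1+O(\varepsilon)$.

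**From best responses to equilibria.** Apply Lemma 1 with additive error $\varepsilon r_{\rm A}q^d$. It makes $T=O(\varepsilon^{-2}q^{-2d}\ln(2m))$ oracle calls.

By Markov's inequality, one run of Algorithm 2 is within a factor $1+\varepsilon$ of its expectation bound with probability at least $\varepsilon/(1+\varepsilon)$. We answer each call with the best of $O(\varepsilon^{-1}\ln(3T))$ independent runs. With probability at least $2/3$, all answers are then $(1+O(\varepsilon))\alpha_d$-approximate.

Finally, $\max_\rho U(\hat\sigma,\rho)\ge r_{\rm A}q^d$. The additive error can therefore be absorbed into a factor $1/(1-\varepsilon)$. ∎

## Lemmas for Theorem 3

A *unique game* consists of a bipartite multigraph with sides $P$ and $Q$, a label set $\Lambda$, and a permutation $\pi_h$ of $\Lambda$ for each edge $h$. A labeling $\ell:P\cup Q\to\Lambda$ satisfies $h=(a,b)$ if $\pi_h(\ell(b))=\ell(a)$. We use the following consequence of the UGC.

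**Lemma 7** (Khot and Regev [14, Section 3]). *Assume the UGC. For all $\delta,\delta'>0$, there is a finite label set $\Lambda$ such that it is NP-hard to distinguish the following cases, for unique games in which all vertices of $Q$ have the same degree.*

- *YES: some labeling satisfies all edges incident to a set $Q'\subseteq Q$ with $|Q'|\ge(1-\delta)|Q|$.*
- *NO: no labeling satisfies more than a $\delta'$ fraction of the edges.*

Let $\Omega$ and $I$ be finite sets, and give $\Omega^I$ the uniform measure. For $f:\Omega^I\to[0,1]$ with Efron–Stein decomposition $f=\sum_{T\subseteq I}f_T$, define

$$
\operatorname{Inf}_\iota^{\le D}(f)=\sum_{T\ni\iota,\ |T|\le D}\mathbb E f_T^2.
$$

These influences are convex in $f$, are each at most $1$, and sum to at most $D$.

**Lemma 8** (Mossel [16]; see [4, Theorem 2.5]). *Let $\mu$ be a distribution on $\Omega^d$ with full support and with uniform, pairwise independent coordinates. For every $\delta>0$, there are $\tau>0$ and $D$, independent of $I$, with the following property. Suppose that $\omega^1,\dots,\omega^d\in\Omega^I$ have independent columns $(\omega_\iota^1,\dots,\omega_\iota^d)\sim\mu$. If $f:\Omega^I\to[0,1]$ satisfies $\operatorname{Inf}_\iota^{\le D}(f)<\tau$ for all $\iota$, then*

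$$
\Big|\mathbb E\prod_{i=1}^df(\omega^i)-(\mathbb Ef)^d\Big|\le\delta.
$$

## Proof of Theorem 3

Let $j$ attain the maximum in $\beta_d$. Write $y=y_j$, $\theta=\theta_j$, and $c_0=(1-\theta)q^j+\theta q^d$. Fix a rational $\delta\in(0,1/2)$ so small that $y+\delta<1$ and

$$
(1-p(y+\delta))^d-4\delta>\alpha(c_0+2\delta). \tag{12}
$$

**The distribution.** Draw a binary vector of length $d$ as follows. With probability $\theta$, it is the all-ones vector. Otherwise, it is uniform among the vectors with exactly $j$ ones. A given coordinate is zero with probability $(1-\theta)(d-j)/d=1-y$. Two given coordinates are both zero with probability $(1-y)(d-j-1)/(d-1)=(1-y)^2$. The coordinates are thus pairwise independent.

Let $\Omega=\{1,\dots,d-1\}$, and call $1,\dots,j$ *marked*. Independently replace each one by a uniform marked element and each zero by a uniform unmarked element. Mix the resulting distribution with the uniform distribution on $\Omega^d$, giving the latter weight $\delta$.

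The mixture $\mu$ satisfies the hypotheses of Lemma 8. The number $N$ of marked entries in a sample satisfies $\mathbb E\,q^N\le c_0+\delta$. Take $\tau$ and $D$ from Lemma 8, and a unique game from Lemma 7 with $\delta'<\delta\tau^2/(4D)$.

**The game.** Choose a constant integer $J$ such that

$$
|\Lambda|\exp(-2\delta^2J)+d^2\,2^{-J}\le\delta. \tag{13}
$$

Let $I=\Lambda\times\{1,\dots,J\}$, with each $\pi_h$ acting on the first coordinate. The $J$ copies of each label will allow the defender to randomize. Set

$$
\mathcal V=Q\times\Omega^I,\qquad p_v=p,\qquad r_{\rm D}=\lfloor(y+\delta)n\rfloor.
$$

A random *test* consists of:

- a vertex $a\in P$, chosen with probability proportional to its degree;
- independent uniform edges $h_i=(a,b_i)$ incident to $a$, for $i=1,\dots,d$;
- strings $\omega^1,\dots,\omega^d\in\Omega^I$ with independent columns drawn from $\mu$.

Its locations are $(b_i,\omega^i\circ\pi_{h_i})$ for $i=1,\dots,d$. Let $N_\iota$ be the number of marked entries in column $\iota$. A test is *admissible* if its locations are distinct and

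$$
\frac1J\sum_{k=1}^Jq^{N_{(l,k)}}\le c_0+2\delta\qquad\forall\,l\in\Lambda. \tag{14}
$$

Any two of the strings are independent and uniform, so two given locations coincide with probability at most $2^{-J}$. Hoeffding's inequality and (13) then show that a test is admissible with probability at least $1-\delta$.

The number $T$ of possible tests is polynomial. Put $M=\lceil T/\delta\rceil$. For each admissible test of probability $r$, create $\lfloor Mr\rfloor$ components, each monitored from exactly the locations of that test. Then $(1-2\delta)M\le m\le M$. Moreover, every $[0,1]$-valued function $\Phi$ of the test satisfies

$$
\frac1m\sum_{e\in\mathcal E}\Phi(\text{test of }e)\ge\mathbb E\,\Phi-2\delta. \tag{15}
$$

**The YES case.** For $k\in\{1,\dots,J\}$, let

$$
S_k=\{(b,\omega):\ b\notin Q'\ \text{ or }\ \omega_{(\ell(b),k)}\text{ is marked}\}.
$$

We have $|S_k|\le(y+\delta)n$, so $S_k\in\mathcal D$.

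Consider a component whose test has center $a$. If $\omega^i_{(\ell(a),k)}$ is marked, then its $i$th location belongs to $S_k$. This is immediate if $b_i\notin Q'$, and follows from $\pi_{h_i}(\ell(b_i))=\ell(a)$ otherwise. By (14), the uniform distribution $\sigma$ on $S_1,\dots,S_J$ satisfies $U(\sigma,e)\le c_0+2\delta$ for every $e$. Hence

$$
U^*\le r_{\rm A}(c_0+2\delta). \tag{16}
$$

**The NO case.** Fix $S\in\mathcal D$. Define

$$
f_b(\omega)=\mathbf 1\{(b,\omega)\in S\},\qquad g_a(\omega)=\mathbb E_{h=(a,b)}\,f_b(\omega\circ\pi_h).
$$

All vertices of $Q$ have the same degree, so $\mathbb E_a\mathbb E\,g_a=|S|/n\le y+\delta$.

Call $a$ *influential* if $\operatorname{Inf}_\iota^{\le D}(g_a)\ge\tau$ for some $\iota$. We claim that $a$ is influential with probability less than $\delta$. For an influential $a$ and such an $\iota$, convexity shows that at least a $\tau/2$ fraction of the edges $h=(a,b)$ satisfy

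$$
\operatorname{Inf}^{\le D}_{\pi_h^{-1}(\iota)}(f_b)\ge\tau/2.
$$

Each $f_b$ has at most $2D/\tau$ coordinates with influence at least $\tau/2$. Label $a$ by the first entry of $\iota$, and label $b$ by the first entry of a uniformly random one of these coordinates. Label all remaining vertices arbitrarily. If the claim failed, this labeling would satisfy an expected fraction of at least $\delta\tau^2/(4D)>\delta'$ of the edges, a contradiction.

Now let $\Phi=\prod_i\big(1-pf_{b_i}(\omega^i\circ\pi_{h_i})\big)$, which equals $u(S,e)$ on the test of a component $e$. Given $a$, the edges $h_i$ are independent. Applying Lemma 8 to $1-pg_a$ for each noninfluential $a$, and then Jensen's inequality, gives

$$
\mathbb E\,\Phi=\mathbb E_a\mathbb E\prod_{i=1}^d\big(1-pg_a(\omega^i)\big)\ge\mathbb E_a(1-p\,\mathbb Eg_a)^d-2\delta\ge(1-p(y+\delta))^d-2\delta.
$$

This holds for every $S\in\mathcal D$. By (15), the uniform attack $\rho_e=r_{\rm A}/m$ guarantees

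$$
U^*\ge r_{\rm A}\big((1-p(y+\delta))^d-4\delta\big). \tag{17}
$$

By (12), (16), and (17), any number in $[U^*,\alpha U^*]$ distinguishes the two cases. This is true for every attack budget, in particular for $r_{\rm A}=1$. An $\alpha$-equilibrium provides such a number, namely $\max_\rho U(\hat\sigma,\rho)$. ∎
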